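# Adjusting a Classifier for All Bounded Proper Scoring Rules at Once

Claude

*Autonomous unpublished manuscript*

**Abstract:** After dataset shift, the average prediction of a probabilistic classifier usually disagrees with the class distribution. Bounded general adjustment (BGA) restores the agreement and reduces one chosen proper scoring rule by a guaranteed amount, but it may increase the others.

This paper determines how many labels are needed for a single adjustment to deliver the guarantee of BGA, within $\varepsilon$, for every bounded proper scoring rule. With $k\ge3$ classes and a calibration map of Hölder smoothness $\beta$, the answer is $\varepsilon^{-2-\kappa}$ up to a logarithmic factor, where $\kappa$ is the median of $(k-2)/\beta$, $(k-2)/2$ and $(k-1)/\beta$. The same exponent is required merely to adjust without harming any rule. It follows that this task has a smaller exponent than learning the calibration map exactly when $\beta<2(k-1)/(k-2)$.

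**Keywords:** dataset shift, adjustment, calibration, proper scoring rules, Bregman divergence, minimax rates

## 1 Introduction

A probabilistic classifier reports a probability for each of $k$ classes. Consider one that distinguishes three subtypes of a disease. When it is moved to a new country, the distribution of the data changes, and its average prediction stops matching the class distribution. Restoring that match is called *adjustment* [Kull and Flach, 2015].

The thesis "Dataset Shift and the Adjustment of Probabilistic Classifiers" [Heiser, 2018] introduced bounded general adjustment (BGA). It needs only the new class distribution, and it lowers a proper scoring rule by a guaranteed amount under any kind of shift. However, BGA is a different procedure for each rule, and the experiments in the thesis show that adjusting for one rule can make another worse.

This matters because the owner of a classifier rarely knows the rule. Each user acts on the predictions with their own costs, and each set of costs defines its own proper scoring rule. Replacing the predictions by their calibrated values helps all users, but learning those values takes many labels.

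Two questions arise, one from the experiments of the thesis and one from its conclusion. Can a single adjustment serve every rule? Can it be found with a labelled sample that is too small for calibration?

This paper answers both for bounded rules. Table 1 shows the numbers of labels that are necessary and sufficient for accuracy $\varepsilon$.

| Smoothness of the calibration map | Adjusting for all rules | Learning the calibration map |
|---|---|---|
| $0<\beta\le2$ | $\varepsilon^{-2-(k-2)/\beta}$ | $\varepsilon^{-2-(k-1)/\beta}$ |
| $2\le\beta\le\beta^*$ | $\varepsilon^{-(k+2)/2}$ | $\varepsilon^{-2-(k-1)/\beta}$ |
| $\beta\ge\beta^*$ | $\varepsilon^{-2-(k-1)/\beta}$ | $\varepsilon^{-2-(k-1)/\beta}$ |

*Table 1. Minimax numbers of labels for fixed $k\ge3$, up to logarithmic factors. Here $\beta^*=2(k-1)/(k-2)$.*

For rough calibration maps, adjustment saves exactly one dimension. In the middle range, extra smoothness does not lower its exponent. From $\beta^*$ onward, adjusting safely is as hard as learning the calibration map.

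Section 2 reviews earlier work. Section 3 defines the problem and states the main theorem. Section 4 constructs the adjuster, Section 5 proves the matching lower bounds, and Section 6 concludes.

## 2 One Correction, Many Users

Three lines of work are close to this problem.

**Adjustment.** Additive and multiplicative adjustment reduce Brier score and log-loss, respectively [Kull and Flach, 2015]. BGA extends this to any one Bregman divergence [Heiser, 2018, Heiser et al., 2019]. Whether one correction can improve several Bregman divergences at once is studied, without labels, in [Mohri et al., 2025].

**Recalibration.** Binary recalibration with control of a proper loss is analyzed in [Sun et al., 2023, Hu et al., 2026b]. Hölder smoothness of the calibration map is used for testing calibration in [Lee et al., 2023]. The last column of Table 1 is the classical nonparametric rate [Yang, 1999], and is included for comparison.

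**Omniprediction.** An omnipredictor competes with given benchmarks under many losses [Gopalan et al., 2022]. For two classes, about $\varepsilon^{-2}$ samples suffice [Okoroafor et al., 2025], and a multiclass bound of $\varepsilon^{-(k+1)}$ is given in [Hu et al., 2026a].

The closest work is [Rivkin et al., 2026]. It determines the sample complexity $\varepsilon^{-\max\{k-1,(k+2)/2\}}$ for Lipschitz losses, and shows that a standard sufficient condition for omniprediction needs $\varepsilon^{-(k+2)/2}$ samples. It also shows that for $k\ge3$ no finite sample suffices to compete with two benchmarks under all proper losses. Theorem 5(d) below is the counterpart of that impossibility for adjustment. The main contribution here is the exact exponent, at every smoothness, with which the impossibility is overcome.

Like those works, the upper bound controls the residuals separately at the old and at the new predictions [Gopalan et al., 2023]. For the new predictions, Rivkin et al. add noise of a fixed shape and use $\varepsilon^{-\max\{k-1,(k+2)/2\}}$ samples. Lemmas 11 and 12 choose the shape after learning and need only $\varepsilon^{-(k+2)/2}$ labels, which is fewer for every $k\ge5$.

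## 3 Loss and Shortfall

Section 3.1 fixes the notation for scoring rules. Section 3.2 states the problem and the main theorem. Section 3.3 proves two properties needed later.

### 3.1 From Scoring Rules to Convex Functions

Put $d=k-1$ and identify a probability vector with its first $d$ entries. Predictions then lie in the simplex $\Delta=\{x\in\mathbb R^d:x_j\ge0,\ \sum_jx_j\le1\}$, and labels are its vertices. Let $x^\circ$ be its centre and $\rho=1/(2k^2)$. On the cube $x^\circ+[-\rho,\rho]^d$, all $k$ probabilities are at least $1/(2k)$. The Euclidean norm is written $|\cdot|$.

**Definition 1 (Bounded Proper Scoring Rule).** *The class $\mathcal L$ consists of the Borel functions $\ell:\Delta\times\Delta\to[0,1]$ that are affine in the second argument and satisfy $\ell(x,x)\le\ell(a,x)$ for all $a,x$.*

Extend $\ell(a,\cdot)$ affinely to $\mathbb R^d$, call its gradient $-g(a)$, and put $\phi(x)=\sup_a(-\ell(a,x))$. Then $\phi$ is convex, all its subgradients lie in $[-1,1]^d$, and $g(a)$ is a subgradient at $a$. On $\Delta$ we have $\phi(x)=-\ell(x,x)$, and the divergence is

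$$d_\ell(a,x)=\ell(a,x)-\ell(x,x)=\phi(x)-\phi(a)-\langle g(a),x-a\rangle .$$

Conversely, a convex $\phi$ with a bounded Borel choice of subgradients gives the rule $-\phi(a)-\langle g(a),x-a\rangle$. It belongs to $\mathcal L$ after rescaling and adding a constant [Gneiting and Raftery, 2007].

### 3.2 Adjusting for Every Rule

A shifted dataset has $n$ instances, with predictions $p_i\in\Delta$ and unknown true posteriors $q_i\in\Delta$. Let $P$ and $Y$ be the prediction and label of a uniformly random instance, and let $S$ be the set of values of $P$. The class distribution is $\pi=\mathbb EY$. The *calibration map* is $c(p)=\mathbb E[Y\mid P=p]$.

The reduction of loss guaranteed for BGA by Theorem 22 of [Heiser, 2018] is

$$G_\ell=\min\{\mathbb E\,d_\ell(P,b(P))\ :\ b:S\to\Delta,\ \mathbb E\,b(P)=\pi\}.$$

No larger reduction can be promised from $\pi$ alone, since the minimizer might be the true posterior.

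**Definition 2 (Adjuster).** *An adjuster receives the law of $P$, the vector $\pi$, and $m$ independent copies of $(P,Y)$. It returns a distribution on $\Delta$ for each $p\in S$. The new prediction $A$ is drawn from the distribution assigned to $P$, and it must satisfy $\mathbb EA=\pi$.*

Throughout, $\mathbb E$ and $\mathbb P$ hold the labelled sample fixed, while $\mathbf E$ averages over it.

**Definition 3 (Harm, Shortfall and Gap).**

$$\begin{aligned}
\operatorname{Harm}(A)&=\sup_{\ell\in\mathcal L}\ \mathbb E[\ell(A,Y)-\ell(P,Y)],\\
\operatorname{Short}(A)&=\sup_{\ell\in\mathcal L}\ \big(\mathbb E[\ell(A,Y)-\ell(P,Y)]+G_\ell\big),\\
\operatorname{Gap}(A)&=\sup_{\ell\in\mathcal L}\ \mathbb E[\ell(A,Y)-\ell(c(P),Y)].
\end{aligned}$$

These compare $A$ with the original predictions, with the guarantee of BGA, and with the calibrated predictions. Since $0\le G_\ell\le\mathbb E\,d_\ell(P,c(P))$, they satisfy $0\le\operatorname{Harm}\le\operatorname{Short}\le\operatorname{Gap}\le1$.

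**Definition 4 (Smoothness).** *Fix $\beta>0$ and $L\ge2$, and let $r$ be the largest integer strictly below $\beta$. A map $S\to\Delta$ is $\beta$-smooth if it extends to a $C^r$ function $\mathbb R^d\to\mathbb R^d$ with the following bounds on $\Delta$. The partial derivatives of each coordinate of order at most $r$ are bounded by $L$, and those of order $r$ vary by at most $L|x-y|^{\beta-r}$ between $x$ and $y$.*

Let $\operatorname{Short}_m$ be the infimum over adjusters of the supremum of $\mathbf E\operatorname{Short}(A)$ over all datasets, of any size, with $\beta$-smooth $c$. Define $\operatorname{Harm}_m$ and $\operatorname{Gap}_m$ in the same way. The letter $C$ and the symbols $\lesssim$, $\asymp$ and $O(\cdot)$ refer to constants depending only on $k,\beta,L$.

**Theorem 5 (Minimax Rates of Adjustment).** *Let $k\ge3$ and*

$$\kappa=\operatorname{median}\Big\{\frac{k-2}{\beta},\ \frac{k-2}{2},\ \frac{k-1}{\beta}\Big\}.$$

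*For every $m\ge2$:*

*(a)* $\ m^{-1/(2+\kappa)}\lesssim\operatorname{Short}_m\lesssim(\log m/m)^{1/(2+\kappa)}$.

*(b)* $\ m^{-1/(2+\kappa)}/\log m\lesssim\operatorname{Harm}_m\le\operatorname{Short}_m$.

*(c)* $\ m^{-\beta/(2\beta+k-1)}\lesssim\operatorname{Gap}_m\lesssim(\log m/m)^{\beta/(2\beta+k-1)}$.

*(d) If the smoothness assumption is dropped, then $\operatorname{Harm}_m\gtrsim1$.*

### 3.3 Two Properties of Bounded Rules

For $0<w\le1$, tile $[0,w\lceil1/w\rceil]^d$ by closed cubes of side $w$. Call their nonempty intersections with $\Delta$ the *cells of side $w$*. There are about $w^{-d}$ cells, but $g$ can vary substantially in only about $w^{-(d-1)}$ of them. This is the source of the saved dimension.

**Proposition 6.** *For every $\ell\in\mathcal L$ and coordinate $j$, the oscillations $\sup g_j-\inf g_j$ over the cells of side $w$ sum to $O(w^{-(d-1)})$.*

*Proof.* Let $x$ be the centre of a cube, let $R=(d+1)w$, and put

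$$s(x)=\sum_{i=1}^d\big[\phi(x+Re_i)+\phi(x-Re_i)-2\phi(x)\big].$$

Subtract from $\phi$ a supporting affine function at $x$. The remainder is nonnegative. It is at most $s(x)$ at the points $x\pm Re_i$, and hence on their convex hull. That hull contains $y\pm we_j$ for every $y$ in the cube, so $g_j$ oscillates by at most $2s(x)/w$ in the cell.

Along a row of cubes in direction $e_i$, the $i$-th terms telescope to $O(w)$. There are $O(w^{-(d-1)})$ rows. ∎

The second property allows a small error in the mean to be removed for all rules at once.

**Proposition 7.** *Let $A,B$ be random points of $\Delta$ with $\mathbb EB=\pi$. Suppose that $\mathbb E\ell(A,Y)\le-\mathbb E\phi(B)+\eta$ for all $\ell\in\mathcal L$. There is an affine map $T:\Delta\to\Delta$, depending only on $\pi$ and $\mathbb EA$, such that $\mathbb E\,TA=\pi$ and*

$$\mathbb E\ell(TA,Y)\le-\mathbb E\phi(B)+\eta+C|\mathbb EA-\pi|\qquad\text{for all }\ell\in\mathcal L.$$

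*Proof.* Use all $k$ coordinates and put $\pi'=\mathbb EA$. Let $T$ relabel class $y$ with probability $u_y=(\pi'_y-\pi_y)_+/\pi'_y$, where $0/0=0$, choosing the new class in proportion to $(\pi-\pi')_+$. Then $T\pi'=\pi$. Any random $X\in\Delta$ with mean $\pi$ satisfies

$$\mathbb E\|TX-X\|_1\le2\sum_y\pi_yu_y\le\|\pi'-\pi\|_1 .$$

The rule $(a,x)\mapsto\ell(Ta,Tx)$ belongs to $\mathcal L$, so $\mathbb E\ell(TA,TY)\le-\mathbb E\phi(TB)+\eta$. Apply the display to $X=Y$ and $X=B$. ∎

## 4 Universal Adjustment

This section proves the upper bounds. Section 4.1 produces adjusted forecasts that pass a prescribed family of tests. Section 4.2 chooses tests for the old predictions, and Section 4.3 does so for the new ones. Section 4.4 assembles the adjuster, and Section 4.5 discusses its output. The parameter $\varepsilon>0$ is assumed to be below a sufficiently small constant.

### 4.1 Forecasts That Pass Tests

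Let $Q\subset(\mathbb R^d)^S$ be the closure of the set of $\beta$-smooth maps $b:S\to\Delta$ with $\mathbb E\,b(P)=\pi$. It is compact and convex, it is known to the adjuster, and it contains $c$. A *test* is a function $f:S\times\Delta\to[0,1]$ that is continuous in its second argument.

The next lemma is a version of defensive forecasting [Vovk et al., 2005] in which every forecast stays in $Q$.

**Lemma 8.** *Take finitely many tests, with weights $\lambda(f)$ satisfying $\sum_fe^{-\lambda(f)}\le1$. From the sample one can choose $b_1,\dots,b_m\in Q$ with the following property. Let $B=b_\tau(P)$, where $\tau$ is an independent uniform index. With probability at least $1-\varepsilon$, all the tests satisfy*

$$\big|\mathbb E[f(P,B)(Y-B)]\big|\lesssim\sqrt{\frac{\lambda(f)+\log(1/\varepsilon)}m}.\tag{1}$$

*Proof.* Let $h$ range over triples consisting of a test $f$, a coordinate $j$ and a sign. Put $\Lambda_h=\lambda(f)+\log(4d/\varepsilon)$ and $\eta_h=\sqrt{\Lambda_h/m}$. Discard triples with $\eta_h>1/2$, for which (1) is trivial. Writing $(P_t,Y_t)$ for the sample, define

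$$Z_{h,t}=\pm f(P_t,b_t(P_t))\,(Y_t-b_t(P_t))_j,\qquad W_{h,t}=\exp\Big(-\Lambda_h+\sum_{s\le t}(\eta_hZ_{h,s}-\eta_h^2)\Big).$$

If $b_t=b$ is chosen, the conditional expectation of $\sum_h\eta_hW_{h,t-1}Z_{h,t}$ given the past has the form $\langle\Phi_t(b),c-b\rangle$. The map $\Phi_t:Q\to(\mathbb R^d)^S$ is continuous and is determined by the past and the law of $P$. By Brouwer's theorem, $b\mapsto\operatorname{proj}_Q(b+\Phi_t(b))$ has a fixed point, which we take as $b_t$. Since $c\in Q$, it satisfies $\langle\Phi_t(b_t),c-b_t\rangle\le0$.

The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ gives $W_{h,t}\le W_{h,t-1}(1+\eta_hZ_{h,t})$. Thus $\sum_hW_{h,t}$ is a supermartingale starting at no more than $\varepsilon/2$. With probability at least $1-\varepsilon/2$, every $W_{h,m}\le1$, which means $\frac1m\sum_tZ_{h,t}\le2\eta_h$.

By the Azuma–Hoeffding inequality, the average of the conditional means of $Z_{h,t}$ exceeds $\frac1m\sum_tZ_{h,t}+2\eta_h$ with probability at most $e^{-2\Lambda_h}$. These probabilities sum to at most $\varepsilon/2$. The average of the conditional means is $\pm\mathbb E[f(P,B)(Y-B)_j]$. ∎

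Write $\bar b=\frac1m\sum_tb_t\in Q$ and $\zeta=\sqrt{\log(1/\varepsilon)/m}$.

### 4.2 Tests for the Old Predictions

The losses of $P$ involve the functions $g(P)$. The following lemma covers them by describing each level set of $g$ through its boundary. The argument for (3) follows [Yatracos, 1985].

**Lemma 9.** *There is a family of tests with $\sum_fe^{-\lambda(f)}\le1/2$ for which (1) implies*

$$\sup_{\ell\in\mathcal L}\big|\mathbb E\langle g(P),Y-B\rangle\big|\lesssim\varepsilon+\zeta\,\varepsilon^{-(d-1)/(2\beta)},\tag{2}$$

$$\mathbb E|c(P)-\bar b(P)|\lesssim\varepsilon+\zeta\,\varepsilon^{-d/(2\beta)}.\tag{3}$$

*Proof.* Use the cells of side $w=\varepsilon^{1/\beta}$, and assign each point of $S$ to one cell containing it. Given $U\subset\Delta$, call a cell *full* if it lies in $U$, *empty* if it misses $U$, and *mixed* otherwise. Let $\operatorname{mix}(U)$ count the mixed cells.

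The *signature* of $U$ records the type of every cell. For each mixed cell of positive probability, it also records the moments

$$\mathbb E[1_U(P)P^\nu\mid P\text{ is assigned to the cell}]$$

of all monomials $P^\nu$ of degree at most $r$, rounded down to multiples of $\varepsilon$.

A full cell never touches an empty cell, and $\Delta$ is connected. The types are therefore determined by the mixed cells and the types of their neighbours, or by one bit if no cell is mixed. Hence at most $\varepsilon^{-C(N+1)}$ signatures have $N$ mixed cells. Choose one representative $U'$ of each signature, and use the test $1_{U'}(p)$ with weight $(C+2)(N+1)\log(1/\varepsilon)$.

By Taylor's theorem, on each cell a $\beta$-smooth map is within $O(w^\beta)=O(\varepsilon)$ of a polynomial of degree at most $r$ with bounded coefficients. So if $U$ and $U'$ share a signature, then $|\mathbb E[(1_U-1_{U'})(P)\,b(P)]|\lesssim\varepsilon$ for every $b\in Q$. Applying this to $c$ and $\bar b$, and using (1), gives for every $U\subset\Delta$

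$$\big|\mathbb E[1_U(P)(Y-B)]\big|=\big|\mathbb E[1_U(P)(c-\bar b)(P)]\big|\lesssim\varepsilon+\zeta\sqrt{\operatorname{mix}(U)+1}.\tag{4}$$

For (2), write $g_j=-1+\int_{-1}^11\{g_j>s\}\,ds$. Proposition 6 gives $\int_{-1}^1\operatorname{mix}(\{g_j>s\})\,ds\lesssim w^{-(d-1)}$. Now integrate (4) and use Jensen's inequality.

For (3), apply (4) to $\{p\in S:c_j(p)>\bar b_j(p)\}$ and to its complement, using $\operatorname{mix}(U)\lesssim w^{-d}$. ∎

### 4.3 Tests for the New Predictions

The forecast $B$ will be rounded to a fine grid and then randomized. Let $\Gamma$ be the set of vertices of the closed cubes of the lattice $\varepsilon^2\mathbb Z^d$ that meet $(1-\varepsilon)\Delta+\varepsilon x^\circ$. Call two points *adjacent* if their distance is $\varepsilon^2$. This makes $\Gamma$ a connected graph with $O(\varepsilon^{-2d})$ vertices. They lie in $\Delta$, at distance at least $\rho\varepsilon/2$ from its boundary.

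Let $V\in\Gamma$ be obtained from $(1-\varepsilon)B+\varepsilon x^\circ$ by rounding each coordinate independently, and without bias, to a neighbouring multiple of $\varepsilon^2$. Then $|V-B|\lesssim\varepsilon$, and the conditional law of $V$ is continuous in $B$.

**Definition 10 (Outline).** *An outline of $U\subset\Gamma$ is an ordered list of ellipsoids, each marked "in" or "out", with two properties.*

1. *A point of $\Gamma$ covered by the list is in $U$ exactly when the first ellipsoid containing it is marked "in".*
2. *If one of two adjacent points is in $U$ and the other is not, then both are covered.*

*The length of a shortest outline is $\operatorname{out}(U)$.*

An outline that covers some point determines $U$, because an uncovered point lies on the same side as a nearest covered point in the graph. If it covers no point, then $U$ is $\emptyset$ or $\Gamma$. Ellipsoids have finite VC dimension, so by Sauer's lemma they cut out at most $|\Gamma|^C$ subsets of $\Gamma$. Hence at most $\varepsilon^{-C(N+1)}$ sets have $\operatorname{out}(U)=N$.

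We can therefore use the tests $f_U(p,x)=\mathbb P(V\in U\mid B=x)$, with weights $O((\operatorname{out}(U)+1)\log(1/\varepsilon))$ and $\sum_Ue^{-\lambda(f_U)}\le1/2$. Put $\xi(v)=\mathbb E[1\{V=v\}(Y-B)]$. For these tests, (1) reads

$$\Big|\sum_{v\in U}\xi(v)\Big|\le C\zeta\sqrt{\operatorname{out}(U)+1}\qquad\text{for all }U\subset\Gamma.\tag{5}$$

A *kernel* $K$ assigns a distribution $K(v)$ on $\Delta$ to each $v\in\Gamma$. Write $Kg(v)$ for the mean of $g$ under $K(v)$.

The next lemma is the main geometric step. It constructs a kernel that costs little for one rule, yet gives short outlines for every rule. It uses a tilted version of the entropic barrier [Bubeck and Eldan, 2015]. Related ellipsoids are used for sampling in [Abernethy et al., 2008] and for covering convex bodies in [Abdelkader and Mount, 2018].

**Lemma 11.** *For every $\ell_0\in\mathcal L$ and every law of $V$ on $\Gamma$, there is a kernel $K$ such that $A\sim K(V)$ satisfies the following.*

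*(i) $\mathbb EA=\mathbb EV$, and each $K(v)$ has a density bounded by $C\varepsilon^{-d}$.*

*(ii) $d_{\ell_0}(A,V)\lesssim\varepsilon$.*

*(iii) For every $\ell\in\mathcal L$ and coordinate $j$,*

$$\int_{-1}^1\operatorname{out}\big(\{v:Kg_j(v)>s\}\big)\,ds\lesssim\varepsilon^{-(d-1)/2}.$$

*Proof.* **Local norms.** Consider the log-concave densities on $\Delta$ proportional to $\exp(\langle\theta,a\rangle-\phi_0(a)/\varepsilon)$. Each interior point $x$ is the mean of exactly one of them. Its parameter $\theta(x)$ is smooth in $x$, with Jacobian $\Sigma_x^{-1}$, where $\Sigma_x$ is its covariance [Wainwright and Jordan, 2008, Chapter 3]. Put

$$|u|_x=(u^\top\Sigma_x^{-1}u)^{1/2},\qquad E(x,s)=\{y:|y-x|_x\le s\}.$$

Two published facts are needed. First, a centred real log-concave variable satisfies $\mathbb EX^3\le2(\mathbb EX^2)^{3/2}$ [Bubeck and Eldan, 2015, Lemma 2]. So the log-partition function is self-concordant, and hence so is its Legendre transform, whose gradient is $\theta$. By [Nesterov and Nemirovskii, 1994, Chapter 2], if $|y-x|_x\le s<1$, then $y$ is interior and

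$$(1-s)|u|_x\le|u|_y\le(1-s)^{-1}|u|_x .\tag{6}$$

Second, a log-concave density with mean zero and identity covariance is at most $C$ everywhere, and at least $1/C$ on the ball of radius $1/9$ [Lovász and Vempala, 2007, Theorem 5.14]. Taking logarithms of density ratios gives

$$\phi_0(y)-\phi_0(x)-\varepsilon\langle\theta(x),y-x\rangle\ \begin{cases}\ge-C\varepsilon&\text{for }y\in\Delta,\\ \le C\varepsilon&\text{for }y\in E(x,1/9).\end{cases}\tag{7}$$

Let $\Omega$ consist of the points of $\Delta$ at distance at least $\rho\varepsilon/4$ from its boundary. Taking $y=x+(\rho\varepsilon/4)\,\theta(x)/|\theta(x)|$ in (7) shows that

$$|\varepsilon\theta(x)|\lesssim1\qquad\text{on }\Omega.\tag{8}$$

For $x\in\Gamma$ we have $E(x,1/2)\subset\Omega$, because $E(x,1)\subset\Delta$ and distance to the boundary is concave. If $|u|_x=1/2$, then (6) gives

$$\langle\theta(x+u)-\theta(x),u\rangle=\int_0^1|u|^2_{x+su}\,ds\ge\tfrac1{16}.$$

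Together with (8), this forces $|u|\gtrsim\varepsilon$. By homogeneity,

$$|u|_x\lesssim|u|/\varepsilon\qquad\text{for all }x\in\Gamma,\ u\in\mathbb R^d.\tag{9}$$

**The kernel.** Put $\alpha=1/100$. Choose a maximal list of points $x_i\in\Gamma$ whose ellipsoids $E(x_i,\alpha)$ are disjoint. By maximality and (6), the ellipsoids $E_i=E(x_i,3\alpha)$ cover $\Gamma$. Let $\Gamma_i$ be the set of points first covered by $E_i$.

Put $z_i=\mathbb E[V\mid V\in\Gamma_i]\in E_i$, taking $z_i=x_i$ if this event has probability zero. For $v\in\Gamma_i$, let $K(v)$ be uniform on

$$D_i=\{a:|a-z_i|_{x_i}\le\alpha\}\subset E(x_i,4\alpha).$$

Part (i) follows from the choice of $z_i$ and from (9). For $v\in\Gamma_i$ and $a\in D_i$, convexity gives

$$d_{\ell_0}(a,v)\le\phi_0(v)-2\phi_0(a)+\phi_0(2a-v).$$

All three points lie in $E(x_i,11\alpha)\subset E(x_i,1/9)$, so (7) proves (ii).

**Neighbours.** Call $i$ and $i'$ *neighbours* if there are equal or adjacent points $v\in E_i\cap\Gamma$ and $v'\in E_{i'}\cap\Gamma$. By (9), $v'\in E(x_i,4\alpha)$. By (6), the norms at $x_i$ and $x_{i'}$ then agree within a factor of 2. Consequently $D_i$ and $D_{i'}$ both lie in $E_i^*=E(x_i,18\alpha)\subset\Omega$, and each fills at least a constant fraction of its volume.

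Each point $y$ lies in only $O(1)$ of the sets $E_i^*$. Indeed, by (6), the corresponding disjoint sets $E(x_i,\alpha)$ lie in $E(y,38\alpha)$, and each fills at least a constant fraction of it.

**Total variation.** Fix $\ell\in\mathcal L$. Let $\gamma_i$ be the mean of $g$ over $D_i$, and let $\omega_i$ be the maximum of $|\gamma_i-\gamma_{i'}|$ over the neighbours $i'$. We claim that

$$\sum_i\omega_i\lesssim\varepsilon^{-(d-1)/2}.\tag{10}$$

We have $g=\nabla\phi$ almost everywhere. Mollifying $\phi$ preserves convexity and the gradient bound, and changes the $\gamma_i$ arbitrarily little. So assume that $\phi$ is smooth, with Hessian $H=H(x)$.

Apply the $L^1$ Poincaré inequality to $\nabla\phi$ on $E_i^*$, in the coordinates $x=x_i+\Sigma_{x_i}^{1/2}u$ in which that set is a ball. With (6), this gives

$$\omega_i\lesssim\frac1{\operatorname{vol}E_i^*}\int_{E_i^*}\sqrt{\operatorname{tr}(H\Sigma_{x_i}H)}\,dx\lesssim\int_{E_i^*}\sqrt{\frac{\operatorname{tr}(H\Sigma_xH)}{\det\Sigma_x}}\,dx.$$

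Let $M=\varepsilon\Sigma_x^{-1}$, which is the Jacobian of $\varepsilon\theta$. Since $H$ is positive semidefinite, $H^2\preceq(\operatorname{tr}H)H$, and therefore

$$\frac{\operatorname{tr}(H\Sigma_xH)}{\det\Sigma_x}\le\varepsilon^{1-d}\,\operatorname{tr}(H)\,\det(M)\operatorname{tr}(M^{-1}H)\le\varepsilon^{1-d}\det(I+H)\det(M+H).$$

Bounded overlap and the Cauchy–Schwarz inequality now give

$$\sum_i\omega_i\lesssim\varepsilon^{-(d-1)/2}\Big(\int_\Omega\det(I+H)\,dx\Big)^{1/2}\Big(\int_\Omega\det(M+H)\,dx\Big)^{1/2}.$$

The maps $x+\nabla\phi(x)$ and $\varepsilon\theta(x)+\nabla\phi(x)$ are injective, being gradients of strictly convex functions. The two integrals are therefore the volumes of their images of $\Omega$. Both maps are bounded there by a constant, the second by (8). This proves (10).

**Outlines.** Fix $j$ and $s$. Mark $E_i$ "in" if $(\gamma_i)_j>s$, and "out" otherwise. List, in their original order, the $E_i$ that have a neighbour with the opposite mark.

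This list is an outline of $\{Kg_j>s\}$. For property 1, suppose that $v\in\Gamma_{i'}$ and that $E_i$ is the first listed ellipsoid containing $v$. If their marks differed, then $E_{i'}$ would be listed earlier, which is impossible. For property 2, adjacent points on opposite sides lie in neighbouring ellipsoids with opposite marks, and both of these are listed.

Finally, $E_i$ is listed only when $|s-(\gamma_i)_j|\le\omega_i$. Integrating over $s$ and applying (10) proves (iii). ∎

Since $\mathcal L$ is convex, the minimax theorem turns this into a kernel that is cheap for every rule.

**Lemma 12.** *Suppose that $\zeta\varepsilon^{-(d-1)/4}\le\varepsilon$. There is a kernel, depending only on the law of $V$, such that $A\sim K(V)$ has $\mathbb EA=\mathbb EV$ and, whenever (5) holds,*

$$\mathbb E\ell(A,Y)\le-\mathbb E\phi(B)+C\varepsilon\qquad\text{for all }\ell\in\mathcal L.$$

*Proof.* The kernels satisfying Lemma 11(i) form a convex, weakly compact set $\mathcal K\subset L^2(\Delta)^\Gamma$. For $\ell\in\mathcal L$ and any function $\xi':\Gamma\to\mathbb R^d$ satisfying (5), put

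$$J(K;\ell,\xi')=\mathbb E\,d_\ell(A,V)-\sum_v\langle Kg(v),\xi'(v)\rangle .$$

This is affine and weakly continuous in $K$.

Take finitely many pairs $(\ell,\xi')$ and any convex combination of their functions $J$. Let $\ell_0$ be the same combination of the rules, and take $K$ from Lemma 11. The first terms combine to $\mathbb E\,d_{\ell_0}(A,V)\lesssim\varepsilon$. In each second term, write $Kg_j=-1+\int_{-1}^11\{Kg_j>s\}\,ds$. Then (5), Lemma 11(iii) and Jensen's inequality bound its absolute value by $C\zeta\varepsilon^{-(d-1)/4}\le C\varepsilon$.

By the minimax theorem, one $K\in\mathcal K$ has $J\le C\varepsilon$ for all the chosen pairs. By compactness, one $K$ does so for every pair. Neither step uses the true $\xi$.

Finally, $|V-B|\lesssim\varepsilon$ gives

$$\mathbb E\ell(A,Y)=\mathbb E\ell(A,B)-\sum_v\langle Kg(v),\xi(v)\rangle\le-\mathbb E\phi(B)+J(K;\ell,\xi)+C\varepsilon.\qquad∎$$

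### 4.4 The Adjuster

**Definition 13 (Universal Adjustment).** *Run Lemma 8 with the tests of Sections 4.2 and 4.3. Round $B$ to $V$, draw $A$ from the kernel of Lemma 12, and report $TA$, with $T$ as in Proposition 7.*

The law of $V$ is determined by the law of $P$ and by $b_1,\dots,b_m$, so every step is available to the adjuster. The output has mean $\pi$ for every sample.

**Theorem 14.** *The upper bounds of Theorem 5 hold.*

*Proof.* We may assume that $m$ is large. The event on which (1) fails contributes at most $\varepsilon$ to each expectation, so assume (1).

First put $\kappa_1=\max\{(d-1)/\beta,(d-1)/2\}$ and $\varepsilon=(\log m/m)^{1/(2+\kappa_1)}$. Then $\zeta\varepsilon^{-\kappa_1/2}\le\varepsilon$. Lemma 12, Proposition 7 and Jensen's inequality give

$$\mathbb E\ell(TA,Y)\le-\mathbb E\phi(B)+C\varepsilon\le-\mathbb E\phi(\bar b(P))+C\varepsilon.$$

By the definition of the divergence,

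$$-\mathbb E\phi(\bar b(P))=\mathbb E\ell(P,Y)+\mathbb E\langle g(P),Y-B\rangle-\mathbb E\,d_\ell(P,\bar b(P)).$$

The middle term is $O(\varepsilon)$ by (2). The expected divergence is at least $G_\ell$, because $\bar b(P)$ has mean $\pi$. Hence $\operatorname{Short}(TA)\lesssim\varepsilon$.

Next put $\kappa_2=d/\beta$ and $\varepsilon=(\log m/m)^{1/(2+\kappa_2)}$, and report $\bar b(P)$ instead. Since $d_\ell(a,x)\le\langle g(x)-g(a),x-a\rangle\lesssim|x-a|$, inequality (3) gives $\operatorname{Short}\le\operatorname{Gap}\lesssim\varepsilon$.

The second adjuster proves the upper bound in (c). The better of the two proves the upper bound in (a), because $\kappa=\min\{\kappa_1,\kappa_2\}$. ∎

For $k=2$, the same proof gives shortfall $O(\sqrt{\log m/m})$ without smoothness. There $g$ is monotone, so (2) needs only nested half-lines $U$, with one representative for each value of $\lfloor\mathbb P(P\in U)/\varepsilon\rfloor$. The set $Q$ can then contain all maps with mean $\pi$.

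### 4.5 From Random Predictions to a Matrix

BGA returns one prediction per instance. On a large dataset, universal adjustment can do the same.

Before applying $T$, move $A$ to a fixed point of its cell of side $\varepsilon^{d+1}$. Since $A$ has density $O(\varepsilon^{-d})$, Proposition 6 shows that every expected loss changes by $O(\varepsilon)$. Now $A$ takes $N\lesssim\varepsilon^{-d(d+1)}$ values.

Draw one value independently for each instance, from the law of $A$ given its prediction. By the Cauchy–Schwarz inequality, the joint law of prediction and label changes by $O(\sqrt{N/n})$ in expected total variation. Proposition 7 then gives an exactly adjusted matrix with expected shortfall $O(\varepsilon)$, provided that $n\ge\varepsilon^{-d(d+1)-2}$.

## 5 Lower Bounds

Section 5.1 builds datasets with hidden signs, following Assouad's method [Tsybakov, 2009]. Section 5.2 shows that an adjuster must raise many predictions, and that some rule penalizes it for raising the wrong ones.

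### 5.1 Setup

Write points as $(u,t)\in\mathbb R^{d-1}\times\mathbb R$, with the origin at $x^\circ$. Let $\delta>0$ be small and put $w=C_1\delta^{1/\beta}$, for a large constant $C_1\ge2$.

Choose an even number $n$ of predictions $p_i=(u_i,t_i)\in[-\rho,\rho]^d$, separated by at least $w$ in the maximum norm. After the shift, their posteriors are

$$q_i=(u_i,\sigma_i\delta).$$

The signs $\sigma_1,\sigma_3,\dots$ are independent and uniform, and $\sigma_{2i}=-\sigma_{2i-1}$. Thus $\pi$ does not depend on the signs, and its $t$-coordinate is zero. In this section, $\mathbf E$ also averages over the signs.

**Smoothness.** Take a smooth bump $\psi$ supported in $(-1/2,1/2)^d$, with $\psi(0)=1$. The calibration map extends to

$$x=(u,t)\mapsto\Big(u,\ \delta\sum_i\sigma_i\psi\big((x-p_i)/w\big)\Big).$$

The affine part satisfies Definition 4 with constant 1. The bumps have disjoint supports and contribute $O(\delta w^{-\beta})$, which is at most 1 for large $C_1$. So $c$ is $\beta$-smooth.

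**Information.** Flipping one pair of signs changes the law of the sample by KL divergence $O(m\delta^2/n)$. Suppose that

$$m\delta^2/n\ \text{ is below a sufficiently small constant.}\tag{11}$$

By Pinsker's inequality, the laws of the sample given $\sigma_i=1$ and given $\sigma_i=-1$ are then within $1/100$ in total variation.

Two arrangements of the predictions will be used.

**The flat arrangement.** Put $t_i=-\delta/2$, and take the $u_i$ from a grid of spacing $w$. This allows $n\asymp\delta^{-(d-1)/\beta}$.

**The stacked arrangement.** Here $\beta\ge2$, so $w\ge2\sqrt\delta$. Place order $w^{-(d-1)}$ blocks of side $w$ in $[-\rho,\rho]^{d-1}$, separated by at least $w$. In each block, choose order $\min\{(w/\sqrt\delta)^{d-1},1/w\}$ points $u_i$ from a grid of spacing $2\sqrt\delta$. Give the points of a block heights $t_i\in[-\rho,-\rho/2]$ that differ by at least $w$. Then $|u_i-u_j|^2\ge4\delta$ for $i\ne j$, and

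$$n\asymp\min\{\delta^{-(d-1)/2},\ \delta^{-d/\beta}\}.$$

Use the flat arrangement for $\beta\le2$ and the stacked one otherwise. In both cases $n\asymp\delta^{-\kappa}$.

### 5.2 Results

Let $A_t$ be the $t$-coordinate of $A$. Say that a prediction is *raised* if $A_t>-\delta/4$, and put

$$R_i=\mathbb P(A_t>-\delta/4\mid P=p_i),\qquad R=\frac1n\sum_iR_i,\qquad R^-=\frac1n\sum_{i:\,\sigma_i=-1}R_i.$$

The first lemma shows that a good adjuster raises a constant fraction of the predictions.

**Lemma 15.** *In either arrangement,*

$$\delta(1-5R)\le C\operatorname{Short}(A),\qquad\delta(1-9R)\le C\log(1/\delta)\operatorname{Harm}(A).$$

*Proof.* The convex function $(t-s)_+$ gives the rule $\ell_s(a,x)=-1\{a_t>s\}(x_t-s)$. For $|s|\le1$, it belongs to $\mathcal L$ after a fixed affine rescaling. For $s\ge-\delta/4$, the original predictions have loss zero.

Take $s=-\delta/4$. Any map $b$ with mean $\pi$ has $\mathbb E\,d_{\ell_s}(P,b(P))=\mathbb E(b(P)_t+\delta/4)_+\ge\delta/4$, so $G_{\ell_s}\ge\delta/4$. Also $\mathbb E\ell_s(A,Y)\ge-5\delta R/4$. This proves the first inequality.

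For $2\delta\le s\le1$, we have $\mathbb E\ell_s(A,Y)\ge(s/2)\,\mathbb P(A_t>s)$. Hence $\mathbb P(A_t>s)\lesssim\operatorname{Harm}(A)/s$. Since $\mathbb EA_t=0$,

$$\frac\delta4\le\int_{-\delta/4}^1\mathbb P(A_t>s)\,ds\le\frac{9\delta}4R+C\log(1/\delta)\operatorname{Harm}(A).\qquad∎$$

The second lemma constructs a rule under which the original predictions are already optimal.

**Lemma 16.** *In either arrangement, $\operatorname{Harm}(A)\gtrsim\delta R^-$.*

*Proof.* Choose thresholds $h_i$ with three properties:

1. $h_i-h_j<|u_i-u_j|^2$ whenever $i\ne j$.
2. $t_i$ and $\sigma_i\delta$ lie strictly on the same side of $h_i$.
3. $h_i\ge-5\delta/8$ for all $i$, and $h_i\le-3\delta/8$ when $\sigma_i=-1$.

In the flat arrangement, take $h_i=-\delta/2-\sigma_i\min\{\delta/8,w^2/4\}$. In the stacked arrangement, take $h_i=2\delta$ if $\sigma_i=1$, and $h_i=-\delta/2$ otherwise. Define

$$\phi(u,t)=\max\Big\{|u|^2,\ \max_j\big(t-h_j+|u|^2-|u-u_j|^2\big)\Big\}.$$

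The first piece is a convex quadratic and the others are affine. Let $g$ be the gradient of the first piece attaining the maximum. Both $\phi$ and $g$ are bounded by a constant on $\Delta$, so the resulting rule $\ell$ belongs to $\mathcal L$ after a fixed affine rescaling.

By property 1, piece $i$ is the unique largest affine piece on the line $u=u_i$. By property 2, the same piece is active at $p_i$ and $q_i$. These points share their $u$-coordinate, so $d_\ell(p_i,q_i)=0$.

Now let $\sigma_i=-1$, and let $a=(u,t)$ have $t>-\delta/4$. If affine piece $j$ is used at $a$, then

$$d_\ell(a,q_i)\ge\delta+h_j+|u_i-u_j|^2\ge3\delta/8.$$

If the quadratic piece is used, it is at least as large as piece $i$ at $a$, and so

$$d_\ell(a,q_i)\ge|u-u_i|^2\ge t-h_i\ge\delta/8.$$

Therefore $\mathbb E[\ell(A,Y)-\ell(P,Y)]=\mathbb E\,d_\ell(A,c(P))\ge\delta R^-/8$. ∎

**Theorem 17.** *The lower bounds of Theorem 5 hold.*

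*Proof.* Let $\delta$ be a small constant multiple of $m^{-1/(2+\kappa)}$. Since $n\asymp\delta^{-\kappa}$, condition (11) holds. Each $R_i$ is a function of the sample with values in $[0,1]$. Thus $\mathbf E[R_i\mid\sigma_i=-1]\ge\mathbf ER_i-1/100$, and

$$\mathbf ER^-\ge\tfrac12\big(\mathbf ER-\tfrac1{100}\big).$$

If $\mathbf ER\ge1/18$, then Lemma 16 gives $\mathbf E\operatorname{Short}(A)\ge\mathbf E\operatorname{Harm}(A)\gtrsim\delta$. Otherwise, Lemma 15 gives $\mathbf E\operatorname{Short}(A)\gtrsim\delta$ and $\mathbf E\operatorname{Harm}(A)\gtrsim\delta/\log(1/\delta)$. The worst choice of signs is at least as bad as the average, which proves (a) and (b).

For (c), let the $p_i$ be $n\asymp\delta^{-d/\beta}$ points of a grid of spacing $w$. Let $\delta$ be a small multiple of $m^{-\beta/(2\beta+d)}$, so that (11) holds. Under the rule generated by $t_+$, the divergence from $a$ to $q_i$ is $\delta$ whenever $1\{a_t>0\}\ne1\{\sigma_i=1\}$. This happens with probability at least $0.49$, so $\mathbf E\operatorname{Gap}(A)\gtrsim\delta$.

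For (d), keep $\delta$ a small constant and use the flat arrangement. Without smoothness, $w$ may be arbitrarily small. Since $d\ge2$, the number $n$ can be made large enough for (11), and the argument for (b) applies. ∎

These bounds do not depend on tie-breaking. The parameters $h_i$ and $s$ can be perturbed so that $A$ almost surely avoids the kinks of $\phi$. Mollifying $\phi$ and adding a small multiple of $|x|^2$ then changes the losses arbitrarily little. So the lower bounds also hold when $\mathcal L$ is restricted to smooth, strictly proper rules.

## 6 Conclusion

When the scoring rule is known, the class distribution alone is enough to adjust a classifier safely. This paper determined the cost of not knowing the rule. For $k\ge3$, about $\varepsilon^{-2-\kappa}$ labels are necessary to adjust without harming any bounded proper rule by more than $\varepsilon$. About as many suffice to deliver the guarantee of BGA for all of them. This is polynomially cheaper than learning the calibration map exactly when $\beta<2(k-1)/(k-2)$.

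The bounds match only up to logarithmic factors, and their constants depend on $k$. The upper bound assumes that $\pi$, $\beta$ and $L$ are known, and it does not cover unbounded rules such as log-loss. The adjuster relies on fixed points and a minimax choice of kernel, so whether the same rates can be reached efficiently remains open.
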